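# On the Nonconvergence of a Projected DFP Method for the Nonlinear Programming Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Coleman and Conn proved that their projected Hessian method, with either the DFP or the BFGS update, converges 2-step Q-superlinearly when the starting point and the starting matrix are both good. We show, by examples with two degrees of freedom, that the standard step length rules do not make the DFP version globally convergent.

The first example has a convex quadratic objective, one bilinear constraint and the Householder null space basis. From open sets of starts, with ill-conditioned matrices but with points arbitrarily near the solution, the iterates approach and circle a closed curve of nonstationary points. This happens with unit steps, with backtracking on an exact penalty function, and with exact line searches on the Lagrangian. In a second polynomial example the projected Hessian is uniformly positive definite on the feasible set, and from an open set of starts every sequence of Wolfe steps fails. With suitable parameters in the backtracking rule, the BFGS version converges from starts at which the DFP version fails.

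## 1. Introduction

The Davidon-Fletcher-Powell (DFP) and Broyden-Fletcher-Goldfarb-Shanno (BFGS) methods have a strong global theory for the unconstrained minimization of a uniformly convex function. With exact line searches DFP converges from every starting point and every positive definite matrix (Powell [1971]), and the two methods generate the same points (Dixon [1972]). With Wolfe line searches BFGS converges (Powell [1976]), as do the other members of the convex Broyden class apart from DFP (Byrd, Nocedal and Yuan [1987]).

The remaining case was recently taken up by Liu, Wang, Wen, Yuan and Zhang [2026]. They prescribe a nonconvergent DFP trajectory with inexact strong Wolfe steps and interpolate it by a uniformly convex function whose Hessian is Hölder continuous but not Lipschitz. They also prove that, in two variables, no such example has a Lipschitz Hessian. Failures with exact line searches, such as those of Mascarenhas [2004] and Dai [2013], involve nonconvex functions.

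We are concerned with the problem

minimize $f(x)$, subject to $c_i(x)=0,\ i=1,\dots,t,$

where $x\in R^n$. Let $C(x)$ be the matrix of constraint gradients, and let the columns of $Z(x)$ be an orthonormal basis for the null space of $C(x)^T$. Put

$$g=Z^T\nabla f,\qquad \lambda=(C^TC)^{-1}C^T\nabla f,\qquad H=Z^T[\nabla^2f-\Sigma\lambda_i\nabla^2c_i]Z .$$

Coleman and Conn [1982] approximate $H$ by positive definite matrices $B_k$. With a step length $\alpha_k$ included, their method is

(1.1) $\quad d^k=-B_k^{-1}g^k,\qquad s^k=\alpha_kd^k,\qquad x^{k+}=x^k+Z_ks^k,$

(1.2) $\quad y^k=Z_k^T[\nabla f(x^{k+})-C(x^{k+})\lambda^k-\nabla f(x^k)],$

(1.3) $\quad B_{k+1}^{-1}=B_k^{-1}-\dfrac{B_k^{-1}y^k(y^k)^TB_k^{-1}}{(y^k)^TB_k^{-1}y^k}+\dfrac{s^k(s^k)^T}{(s^k)^Ty^k},$

(1.4) $\quad x^{k+1}=x^{k+}+v^k,\qquad v^k=-C_k(C_k^TC_k)^{-1}c(x^{k+}).$

Formula (1.3) is the DFP update in inverse form; it is skipped if $s^k=0$. For $\alpha_k=1$ and Lipschitz continuous $Z$, their Theorem 3.15 gives 2-step Q-superlinear convergence to a nondegenerate solution $x^*$, provided $x^0$ is near $x^*$ and $B_0$ is near $H(x^*)$. They note that BFGS may replace DFP, and they leave globalization by a line search for future work.

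Byrd and Nocedal [1991] later proved convergence of line search methods of this type from any positive definite $B_0$, using the BFGS update. The global theory on manifolds of Huang, Gallivan and Absil [2015] also omits DFP. In view of the unconstrained results, one might expect smooth data and an accurate line search to be enough for DFP. We show that they are not. All our results have $n-t=2$.

1. For a convex quadratic objective and one bilinear constraint, the method fails from open sets of pairs $\{x^0,B_0\}$ with $x^0$ arbitrarily close to $x^*$. It does so with unit steps, with backtracking, and with **exact** line searches (Theorem 3.2). In particular, the condition on $B_0$ cannot be deleted from the local theorem.
2. For a polynomial problem on whose feasible set the eigenvalues of $H$ lie in $[\frac12,\frac32]$, there is an open set of pairs from which **every** sequence of Wolfe steps, with given constants, fails (Theorem 3.5).
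3. If the feasible surface is not flat, then for **every** smooth basis $Z(x)$ there is a cubic objective for which the method fails near a nondegenerate local solution, with suitable strong Wolfe steps (Theorem 3.6).

The cause is that $B_{k+1}$ is computed in the basis $Z_k$ and used in the basis $Z_{k+1}$. Coleman and Sorensen [1984] and Byrd and Schnabel [1986] studied the continuity of $Z$. In our examples $Z$ is analytic, and the harm is done by many small rotations.

When $B_k$ has one large eigenvalue, DFP iterates creep along a level curve, as Powell [1986] observed for quadratics. Without constraints, the quantity $\|g^k\|^2/\|B_k\|$ is then almost conserved; to leading order it is the quantity $Q_k$ of Liu et al., whose trajectory also winds around a closed curve. We show that a rotating basis multiplies it, on each circuit, by a factor given by a line integral. In one of the two directions of travel this factor is less than one, so the steps shrink too quickly for $f$ to reach its minimum.

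Section 2 gives conditions on a level curve under which this occurs. In section 3 we verify them for the examples and compare with the BFGS update. Section 4 contains concluding remarks.

## 2. Sufficient Conditions For Nonconvergence

### Definitions and Assumptions

**We assume that $n-t=2$, and that $f$, $c$ and $Z$ are infinitely differentiable on an open set on which $C$ has rank $t$.** Unmarked norms are 2-norms. We write $Du[z]$ for the derivative of $u$ in the direction $z$, and $a\asymp b$ when $a/b$ lies between positive constants.

Let $R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Since $Z^TZ=I$, the matrix $Z^TDZ[z]$ is skew, and so

$$Z^TDZ[z]=\omega(z)R$$

for a differential form $\omega$, the rate of rotation of the basis. Where $g\ne0$ and $H$ is positive definite, define

$$N=\|g\|,\qquad \nu=g/N,\qquad \tau=R\nu,\qquad h=\tau^TH\tau,$$

$$\gamma=\frac{\tau^TDg[Z\tau]}{h},\qquad \ell=D(\log N)[Z\tau].$$

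Thus $\gamma$ compares the true rate of change of $g$ along a level curve with the rate measured by (1.2).

A **regular level curve** is a compact component $\Gamma$ of a set $\{c=0,\ f=f_\Gamma\}$ on which $g\neq0$ and $H$ is positive definite. It is a smooth closed curve with unit tangent $Z\tau$. Integrating in that direction, put

(2.1) $\quad J=\displaystyle\oint_\Gamma\gamma\,d(\log N).$

Adding a constant to $\gamma$ does not change $J$. Replacing $\tau$ by $-\tau$ leaves $h$ and $\gamma$ unchanged and reverses the signs of $\ell$ and $J$.

The line search function and the exact penalty function are

$$\phi_k(\alpha)=f(x^k+\alpha Z_kd^k)-c(x^k+\alpha Z_kd^k)^T\lambda^k,\qquad P(x)=f(x)+\rho\|c(x)\|_1 .$$

We consider four step length rules.

**(S1)** $\alpha_k=1$.

**(S2)** Given $\rho,\Delta>0$, $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ for which $\|s^k\|\le\Delta$ and
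$$P(x^{k+1})\le P(x^k)+\tfrac14(g^k)^Ts^k-\|c^k\|_1 .$$

**(S3)** $\alpha_k$ is the first positive local minimizer of $\phi_k$.

**(S4)** Given $\chi\in(0,1)$, $\alpha_k$ is any positive number with $\phi_k(\alpha_k)\le\phi_k(0)$ and $\phi_k'(\alpha_k)\ge\chi\phi_k'(0)$.

Rule (S4) allows every weak or strong Wolfe step with curvature constant $\chi$. To treat the rules together we use the relative step length

$$\theta_k=\frac{(s^k)^TH_ks^k}{-(g^k)^Ts^k},$$

which equals 1 at the minimizer of the quadratic Taylor model of $\phi_k$. Given $0<\delta\le T$, a step is **admissible** if $\delta\le\theta_k\le T$, or if $T>1$ and $\alpha_k=1$.

Finally, we say that the method is **trapped by $\Gamma$** under a given rule if the following holds. For every neighborhood of $\Gamma$ there is a nonempty open set of pairs $\{x^0,B_0\}$, with $B_0$ symmetric positive definite, from which every run of (1.1)-(1.4) obeying the rule

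- has $(s^k)^Ty^k>0$ for all $k$,
- remains in that neighborhood, and
- has a regular level curve as its set of limit points.

In particular, $\|g^k\|$ is bounded away from zero on such a run.

**Lemma 2.1**

With $\tau=R\nu$,

(2.2) $\quad \gamma=1-N\omega(Z\tau)/h,\qquad \ell=\nu^TH\tau/N .$

If $\vartheta$ is the polar angle of $g$, then $\gamma=d\vartheta/(d\vartheta+\omega)$ along a regular level curve.

**Proof:**

For any constant vector $\hat\lambda$ we have $g=Z^T(\nabla f-C\hat\lambda)$. Differentiate at $x$ with $\hat\lambda=\lambda(x)$, and use $\nabla f-C\lambda=Zg$. This gives

$$Dg[Z\tau]=H\tau-\omega(Z\tau)Rg .$$

The components along $\tau$ and $\nu$ yield (2.2). The last assertion follows from $d\vartheta(Z\tau)=\gamma h/N$ and $\omega(Z\tau)=(1-\gamma)h/N$. □

**For the rest of this section we fix $\delta$, $T$ and a regular level curve $\Gamma$ such that**

(2.3) $\quad 0<\gamma<1/T$ on $\Gamma$, and $J\ne0$.

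Choose the sign of $\tau$ so that $J>0$; the formula for $\ell$ in (2.2) remains valid. Let $|\Gamma|$ be the length of $\Gamma$. The function $\gamma\ell-J/|\Gamma|$ has mean zero on $\Gamma$, so it is the derivative, with respect to arc length, of a smooth function $\Psi$. Extend $\Psi$ smoothly to a neighborhood of $\Gamma$.

The gradients of $f,c_1,\dots,c_t$ are independent on $\Gamma$. Hence the nearest point of $\Gamma$, together with the values of $f$ and $c$, gives coordinates near $\Gamma$. In these coordinates let $\mathcal N=\{|f-f_\Gamma|\le r_0,\ \|c\|\le r_0\}$. We take $r_0$ so small that, on $\mathcal N$, we have $g\ne0$, $H$ is positive definite, the first coordinate advances in the direction $Z\tau$, and

(2.4) $\quad \gamma>0,\qquad 1-T\gamma\ge\mu,\qquad \gamma\ell-D\Psi[Z\tau]\ge 2j$

for some positive constants $\mu$ and $j$.

For a pair $\{x,B\}$ write

$$B^{-1}=b^{-1}ee^T+\epsilon\,e'e'^T,\qquad b^{-1}>\epsilon>0,$$

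where $e,e'$ are orthonormal and $e^T\tau>0$. Put

$$p=-g^Te,\qquad w=N\sqrt{\epsilon b},\qquad V=\tfrac12\log\epsilon+p\ell/h+\Psi .$$

Let $K=2/\mu$, and let $\Omega(\eta)$ be the set of such pairs with $x$ in the interior of $\mathcal N$, $p<\eta$, and

(2.5) $\quad p>0,\qquad w<Kp,\qquad \|c\|<p^2,\qquad \tfrac12<h/b<1+\sqrt p .$

This set is open. It contains pairs with any given $x\in\Gamma$: take $b=h$, then $p$ small, then $\epsilon$ small.

The next lemma describes one iteration. A bar denotes a quantity at the new pair. The constants do not depend on the pair, the step, or $\eta$.

**Lemma 2.2**

There is a constant $\beta\in(0,1)$ such that, for $\eta$ sufficiently small, every admissible step from a pair in $\Omega(\eta)$ has $s^Ty>0$ and, with $\sigma=\|s\|$,

(2.6) $\quad \sigma\asymp p,\qquad \bar x-x=\sigma Z\tau+O(p^2),\qquad \bar f-f=O(p^2),\qquad \bar c=O(p^3),$

(2.7) $\quad \bar p\le\beta p+Kw,\qquad \bar h/\bar b=1+O(p),\qquad \bar w/w=\sqrt{h/b}\,(1+O(p)),$

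(2.8) $\quad j\sigma\le V-\bar V=O(\sigma).$

Moreover, the new pair satisfies (2.5).

**Proof:**

We estimate the step in Part 1 and the new matrix in Part 2. The estimates are combined in Part 3.

*Part 1*

Choose the sign of $e'$ so that $g=-pe+N'e'$, where $N'=\sqrt{N^2-p^2}$. Then $e=\tau+O(p)$, $e'=\nu+O(p)$, and

$$d=\frac pb(e-\zeta e'),\qquad \zeta=\frac{\epsilon bN'}{p}=\frac{w^2}{Np}+O(p^3).$$

Since $w<Kp$, we have $\zeta=O(p)$. The unit vector $u=d/\|d\|$ and the slope $q=-g^Tu$ therefore satisfy

(2.9) $\quad u=e-\zeta e'+O(p^2),\qquad q=p+N\zeta+O(p^3)=p+w^2/p+O(p^3).$

By definition, $\theta=\sigma u^THu/q$, and $u^THu=h+O(p)$. For the unit step this gives

(2.10) $\quad \theta=\dfrac hb\cdot\dfrac{1+O(p)}{1+w^2/p^2},\qquad\text{so that}\qquad \dfrac1{3(1+K^2)}\le\theta\le1+O(\sqrt p).$

Hence every admissible step has $\delta'\le\theta\le T$, where $\delta'=\min\{\delta,1/(3+3K^2)\}$, and

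(2.11) $\quad \sigma=\theta q/h+O(p^2)\asymp p .$

Since $C^TZ=0$, we have $c(x+Zs)=c+O(\sigma^2)=O(p^2)$. Thus $v=O(p^2)$, and (1.4) gives $\bar c=O(\sigma\|v\|+\|v\|^2)=O(p^3)$. Also $\bar f-f=-\sigma q+O(p^2)$. This proves (2.6).

*Part 2*

By Taylor's theorem, $y=Hs+O(\sigma^2)=\sigma(H\tau+O(p))$, so $s^Ty>0$. In two dimensions (1.3) can be written as

(2.12) $\quad \bar B^{-1}=\dfrac{ss^T}{s^Ty}+\dfrac\epsilon b\cdot\dfrac{(Ry)(Ry)^T}{y^TB^{-1}y}.$

Since $\epsilon=O(p^2)$, we have $y^TB^{-1}y=b^{-1}(e^Ty)^2(1+O(p^2))$, and the last term of (2.12) is $O(p^2)$. The first term is $(\sigma/u^Ty)uu^T$. Therefore

(2.13) $\quad \bar e=u+O(p^2),\qquad \bar b=\dfrac{u^Ty}{\sigma}(1+O(p^2))=h+O(p).$

Taking determinants in (2.12) gives $\bar\epsilon/\bar b=(\epsilon/b)\,s^Ty/(y^TB^{-1}y)$. Consequently

$$\bar\epsilon/\epsilon=(u^Ty/e^Ty)^2(1+O(p^2)).$$

By (2.2), $e'^Ty/e^Ty=N\ell/h+O(p)$. Using (2.9) we obtain

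(2.14) $\quad \tfrac12\log(\bar\epsilon/\epsilon)=-N\zeta\,\ell/h+O(p^2).$

The last two relations in (2.7) follow from (2.6), (2.13) and (2.14).

*Part 3*

By (2.6), $\bar g=g+\sigma Dg[Z\tau]+O(p^2)$. With (2.13), (2.11) and (2.9) this gives

(2.15) $\quad \bar p=q-\sigma\gamma h+O(p^2)=(1-\theta\gamma)(p+w^2/p)+O(p^2).$

The first relation in (2.7) follows, with $\beta=1-\frac12\delta'\min_{\mathcal N}\gamma$. In the other direction, (2.4) gives

$$\bar p\ge\tfrac\mu2(p+w^2/p)\ge\max\{\mu p/2,\ \mu w\}.$$

Hence $\bar w<2w\le K\bar p$, $\bar c=O(\bar p^3)$ and $\bar h/\bar b=1+O(\bar p)$. So the new pair satisfies (2.5).

Finally, (2.9) and (2.15) imply $N\zeta=\bar p-p+\sigma\gamma h+O(p^2)$. Substitute this in (2.14), and note that $\ell/h$ changes by $O(p)$ during the step. The result is

$$\bar V-V=-\sigma(\gamma\ell-D\Psi[Z\tau])+O(p^2),$$

and (2.8) follows from (2.4) and (2.11). □

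We next check that the step length rules give admissible steps.

**Lemma 2.3**

For $\eta$ sufficiently small, the following hold at every pair in $\Omega(\eta)$.

(a) If $\rho\ge1+\max_{\mathcal N}\|\lambda\|_\infty$, then (S2) selects $\alpha=1$.

(b) If $\delta<1<T$, then the step (S3) is admissible.

(c) If $\delta<1-\chi$, $T>2$, and $f$ and $c$ are polynomials of degree at most three, then every step (S4) is admissible.

**Proof:**

For $0<\theta\le5$ we have $\|s\|=O(p)$ and $-\phi'(0)=q\|d\|\asymp p\|d\|$. Taylor's theorem then gives

(2.16) $\quad \phi(\alpha)-\phi(0)=g^Ts\,(1-\theta/2+O(p)),\qquad \phi'(\alpha)=\phi'(0)(1-\theta+O(p)).$

Thus the first local minimizer has $\theta=1+O(p)$, which proves (b).

For (a), take $\alpha=1$. The vector $v=O(p^2)$ is orthogonal to $\nabla f-C\lambda=Zg$, and $\bar c=O(p^3)$. Hence $P(\bar x)=\phi(1)+O(p^3)$. On the other hand, $P(x)\ge\phi(0)+\|c\|_1$. Since $-g^Ts\asymp p^2$, (2.10) and (2.16) show that the unit step passes both tests in (S2).

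For (c), a step (S4) with $\theta\le5$ has $1-\chi-O(p)\le\theta\le2+O(p)$, by (2.16). Suppose that a step (S4) has $\theta>5$. The polynomial $\phi-\phi(0)$ has a zero $a_1$ at relative length $2+O(p)$ and is positive at relative length 5. It therefore has another zero $a_2$ with $2a_1<a_2\le\alpha$, and

$$\phi(\alpha)-\phi(0)=\phi'(0)\,\alpha(1-\alpha/a_1)(1-\alpha/a_2).$$

It follows that $\phi'(\alpha)/\phi'(0)\ge a_2/a_1-1>1$, contrary to (S4). □

We can now prove the main result of this section.

**Theorem 2.4**

Suppose that the regular level curve $\Gamma$ satisfies (2.3). Consider any rule which, for some $\eta>0$, takes only admissible steps from pairs in $\Omega(\eta)$. Then the method is trapped by $\Gamma$. Moreover, on each of the trapped runs constructed below,

$$\|s^k\|\asymp1/k,\qquad \|B_k\|\asymp k^2\qquad(k\to\infty).$$

**Proof:**

Shrink $\mathcal N$ so that it lies in the given neighborhood of $\Gamma$. Reduce $\eta$ so that Lemma 2.2 applies and $\sigma\le1$. For $\eta_0\le\eta$, let $\mathcal O$ be the nonempty open set of pairs in $\Omega(\eta_0)$ with $|f-f_\Gamma|<r_0/2$.

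Start in $\mathcal O$, and suppose that the pairs with indices $0,\dots,m$ lie in $\Omega(\eta)$. Put $L_k=\sigma_0+\dots+\sigma_{k-1}$. Since $w\asymp\exp V$ and $w_0<Kp_0$, (2.8) gives

$$w_k=O(p_0\exp(-jL_k)),\qquad k\le m+1 .$$

Here and below the constants are independent of $m$. By (2.7), $p_k=O(p_0)$ for $k\le m+1$. Since $w_k=O(\sigma_k)$, comparison with an integral gives

$$\sum_{k\le m}w_k^2=O\Big(p_0\sum_{k\le m}\sigma_k\exp(-jL_k)\Big)=O(p_0).$$

Minkowski's inequality, applied to (2.7), gives

$$(1-\beta)\Big(\sum_{k\le m}p_k^2\Big)^{1/2}\le p_0+K\Big(\sum_{k\le m}w_k^2\Big)^{1/2}.$$

Thus $\sum_{k\le m}p_k^2=O(p_0)$. By (2.6), $f^{m+1}-f^0=O(p_0)$, $c^{m+1}=O(p_0^3)$ and $x^{m+1}-x^m=O(p_0)$. If $\eta_0$ is small enough, then $x^{m+1}$ is interior to $\mathcal N$ and $p_{m+1}<\eta$. Lemma 2.2 supplies (2.5). By induction, all pairs lie in $\Omega(\eta)$.

It follows that $\Sigma p_k^2<\infty$, that $c^k\to0$, and that $f^k$ has a limit $f_\infty$. By (2.7), $w_{k+1}/w_k\to1$ and

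$$p_{k+1}/w_{k+1}\le(1+o(1))(\beta p_k/w_k+K).$$

So $p_k/w_k$ is bounded, and $\sigma_k\asymp p_k\asymp w_k\asymp\exp V_k$. Now (2.8) gives

$$\exp(-V_{k+1})-\exp(-V_k)\asymp1 .$$

Therefore $\sigma_k\asymp1/k$ and $\|B_k\|=1/\epsilon_k\asymp k^2$.

All limit points lie on the regular level curve $\{x\in\mathcal N:c=0,\ f=f_\infty\}$. By (2.6), the first coordinate of $x^k$ advances around $\Gamma$ in a fixed direction, by amounts which tend to zero and have infinite sum. Hence every point of that curve is a limit point. □

## 3. The Examples and Their Properties

It remains to find level curves satisfying (2.3). In each example we expand smooth functions of a small parameter and an angle $\psi$, so the remainders may be differentiated with respect to $\psi$.

The first problem is

(3.1) $\quad$ minimize $F=\frac12[(x_1+x_2)^2+x_2^2]$, subject to $c=x_3-x_1x_2=0$.

Put $\xi=(x_2,x_1)^T$ and $W=\sqrt{1+\|\xi\|^2}$, and let

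(3.2) $\quad Z=\begin{pmatrix}\Pi\\ \xi^T/W\end{pmatrix},\qquad \Pi=I-\dfrac{\xi\xi^T}{W(W+1)}.$

These are the first two columns of the Householder matrix which maps $\nabla c$ to $(0,0,-W)^T$. The basis is analytic on $R^3$. The solution is $x^*=0$, and $H(x^*)=G=\begin{pmatrix}1&1\\1&2\end{pmatrix}$, so the problem satisfies the assumptions of Coleman and Conn. Let $\Gamma_r$ be the feasible curve on which $F=r^2/2$.

**Lemma 3.1**

For small $r>0$, $\Gamma_r$ is a regular level curve on which $0<\gamma<1$, and

$$J=\tfrac{3\pi}8r^4+O(r^6).$$

**Proof:**

Regularity is clear for small $r$. Write $\nabla F=(F_1,F_2)^T$ for the gradient with respect to $(x_1,x_2)$. From (3.1) and (3.2),

$$g=\Pi\nabla F,\qquad \omega=\frac{x_1dx_2-x_2dx_1}{W(W+1)},\qquad H=\Pi\Big[G-\frac{\xi^T\nabla F}{W^2}\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big]\Pi .$$

Since $\Pi R\Pi=(\det\Pi)R=R/W$, the first two components of $Z\tau$ are $R\nabla F/(WN)$. On $\Gamma_r$ we have

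$$x_1F_1+x_2F_2=(R\nabla F)^TG(R\nabla F)=r^2 .$$

Therefore

$$\omega(Z\tau)=\frac{r^2}{W^2(W+1)N},\qquad h=\frac{Q}{W^2N^2},\qquad Q=r^2+\frac{2F_1F_2\,\xi^T\nabla F}{W^2}.$$

By (2.2), $1-\gamma=UN^2$, where $U=r^2/((W+1)Q)=\frac12+O(r^2)$. Thus $0<\gamma<1$ for small $r$, and

$$J=-\tfrac12\oint U\,d(N^2).$$

Parametrize $\Gamma_r$ by $x_1+x_2=r\cos\psi$, $x_2=r\sin\psi$, and put $A=\frac32+\frac12\cos2\psi+\sin2\psi$. Then

$$N^2=r^2A+O(r^4),\qquad \|\xi\|^2=r^2(3-A),$$

$$2F_1F_2=r^2(1+\cos2\psi+\sin2\psi),\qquad \xi^T\nabla F=r^2(\cos2\psi+\tfrac12\sin2\psi).$$

Hence

$$2U=1-\tfrac14r^2(3-A)-r^2(1+\cos2\psi+\sin2\psi)(\cos2\psi+\tfrac12\sin2\psi)+O(r^4).$$

The constant term contributes nothing to $J$, and $\oint(3-A)\,dA=0$. Since $A'=2\cos2\psi-\sin2\psi$, we are left with

$$J=\frac{r^4}4\int_0^{2\pi}(1+\cos2\psi+\sin2\psi)\big(2\cos^22\psi-\tfrac12\sin^22\psi\big)\,d\psi+O(r^6).$$

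The integral equals $3\pi/2$. □

**Theorem 3.2**

For problem (3.1) with basis (3.2), and for every sufficiently small $r>0$, the method is trapped by $\Gamma_r$ under each of the rules (S1), (S2) and (S3). In (S2), any $\rho\ge2$ and any $\Delta>0$ may be used.

**Proof:**

By Lemma 3.1, (2.3) holds for some $T>1$. Also $|\lambda|<1$ near $x^*$. Take $\delta=\frac12$ and apply Lemma 2.3 and Theorem 2.4. □

The starting matrices in Theorem 3.2 are ill-conditioned. After a change of the objective off the feasible set, the method produces such a matrix by itself from a multiple of the identity.

**Corollary 3.3**

Replace the objective in (3.1) by $f=F+(x_2^2-x_1-x_2)c$. Every neighborhood of $x^*$ contains a nonempty open set $X$, with an associated number $M_0$, such that the following holds. If $x^0\in X$ and $B_0=MI$ with $M\ge M_0$, then under (S1) or (S3) the limit points of $\{x^k\}$ form a regular level curve.

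**Proof:**

The change does not affect $g$ or $H$ at feasible points, so Lemma 3.1 remains valid. Fix a small $a>0$ and let $\hat x=(a,0,a)^T$. We have

$$g=\Pi[\nabla F+c\,(-1,\,2x_2-1)^T].$$

Hence $g(\hat x)=0$ and $Dg(\hat x)$ has rank two. Also $\lambda(\hat x)=-a$, and

$$H(\hat x)=G+\mathrm{diag}(0,2a)+O(a^2).$$

With $s=0$, the correction (1.4) takes $\hat x$ to the feasible point

$$\check x=\Big(a,\ \frac{a^2}{1+a^2},\ \frac{a^3}{1+a^2}\Big)^T.$$

At $\check x$ we have $H=G+O(a^2)$ and $\tau=(-1,1)^T/\sqrt2+O(a)$. For this $\tau$,

$$\tau^TH(\hat x)\tau=h(\check x)+a+O(a^2).$$

Let $\mathcal O$ and $\eta_0$ be as in the proof of Theorem 2.4, for the level curve through $\check x$. We can choose a unit vector $\hat e$ near $\tau$ such that, with $\hat b=\hat e^TH(\hat x)\hat e$,

$$0<-g(\check x)^T\hat e<\eta_0,\qquad \tfrac12<h(\check x)/\hat b<1 .$$

Now let $x^0\to\hat x$ with $g^0\ne0$ and $-g^0/\|g^0\|\to\hat e$, and let $M\to\infty$. Under either rule $s^0$ is a positive multiple of $-g^0$ and tends to zero. Thus $x^1\to\check x$ and, by (1.3), $B_1^{-1}\to\hat e\hat e^T/\hat b$.

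Consequently $\{x^1,B_1\}\in\mathcal O$ whenever $x^0$ is close enough to $\hat x$, $-g^0/\|g^0\|$ is close enough to $\hat e$, and $M$ is large enough. The first two conditions define an open set, which is nonempty because $Dg(\hat x)$ has rank two. □

To cover all Wolfe steps we need $\gamma<\frac12$, and for this we use a more strongly curved surface. Let $n=4$, $z_1=x_1+ix_2$ and $z_2=x_3+ix_4$. The second problem is

(3.3) $\quad$ minimize $\frac12\|x\|^2+\kappa(x_1^2-x_2^2+x_1x_4-x_2x_3)$, subject to $z_2-z_1^3=0$.

The real and imaginary parts of the equation are the two constraints. Identifying $s\in R^2$ with a complex number, we use the analytic basis

(3.4) $\quad Zs=(s,\ 3z_1^2s)/\Lambda,\qquad \Lambda=\sqrt{1+9|z_1|^4}.$

This is the basis obtained by eliminating $z_2$ and normalizing the columns.

**Lemma 3.4**

For small $|\kappa|$, the origin is the only feasible point of (3.3) with $g=0$, and the eigenvalues of $H$ lie in $[\frac12,\frac32]$ on the whole feasible set. The feasible points with $f=1$ form a regular level curve $\Gamma$, on which

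$$\gamma=\tfrac5{14}+O(\kappa),\qquad J=-\tfrac{81\pi}{392}\kappa^2+O(\kappa^3).$$

**Proof:**

Write $z_1=r\exp(i\psi)$. On the feasible set the objective is

$$F=\tfrac12(r^2+r^6)+\kappa(r^2\cos2\psi+r^4\sin2\psi),$$

and $g=\nabla F/\Lambda$, the gradient being taken in the $z_1$-plane. For small $|\kappa|$ we have $\partial F/\partial r>0$ for all $r>0$. This proves the first assertion.

The singular values of $C$ equal $\Lambda$, and

$$\|Z^T(\Sigma\lambda_i\nabla^2c_i)Z\|=6r\|\lambda\|/\Lambda^2 .$$

For $\kappa=0$ we have $\|\lambda\|=|z_2-3z_1^3|/\Lambda^2=2r^3/\Lambda^2$. Hence

$$\|H-I\|=\frac{12r^4}{(1+9r^4)^2}\le\frac13 .$$

In general $H$ is affine in $\kappa$. The coefficient of $\kappa$ is $O(1+r\|x\|/\Lambda^3)$, which is bounded on the feasible set. This proves the second assertion.

The curve $\Gamma$ is given by

$$r=1+\kappa A+O(\kappa^2),\qquad A=-\tfrac14(\cos2\psi+\sin2\psi).$$

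The vector $g$ is an outward normal of this plane curve, so $\vartheta=\psi-\kappa A'+O(\kappa^2)$. From (3.4),

$$\omega=m(r)\,d\psi,\qquad m(r)=\frac{18r^4}{1+9r^4},\qquad m(1)=\tfrac95,\qquad m'(1)=\tfrac{18}{25}.$$

Since $A''=-4A$, Lemma 2.1 gives

$$\frac1\gamma=1+\frac{m(r)}{d\vartheta/d\psi}=\tfrac{14}5-\tfrac{162}{25}\kappa A+O(\kappa^2),\qquad \gamma=\tfrac5{14}+\tfrac{81}{98}\kappa A+O(\kappa^2).$$

Moreover $N=\Lambda^{-1}\partial F/\partial r+O(\kappa^2)$, so that on $\Gamma$

$$\log N=\text{const}+\kappa\big(\tfrac{11}5A+\tfrac12\cos2\psi+\sin2\psi\big)+O(\kappa^2).$$

Using $\oint A\,dA=0$, we obtain

$$J=\tfrac{81}{98}\kappa^2\int_0^{2\pi}A\,(2\cos2\psi-\sin2\psi)\,d\psi+O(\kappa^3).$$

The integral equals $-\pi/4$. □

**Theorem 3.5**

Fix a sufficiently small $\kappa\ne0$. For problem (3.3) with basis (3.4), the method is trapped by $\Gamma$ under each of the rules (S1)-(S4). In (S4), any $\chi\in(0,1)$ may be used. In (S2), any $\Delta>0$ and any sufficiently large $\rho$ may be used.

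**Proof:**

By Lemma 3.4, (2.3) holds with $T=\frac52$. Take $\delta=(1-\chi)/2$ for (S4), and $\delta=\frac12$ otherwise. Now apply Lemma 2.3 and Theorem 2.4. □

One may ask whether a better function $Z(x)$ would avoid the difficulty. The next result shows that, on a curved surface, no smooth choice works for all objectives and all Wolfe steps.

**Theorem 3.6**

Let $c$ and $Z$ satisfy the assumptions of section 2. Suppose that $\omega$ does not vanish identically on the tangent plane at some feasible point $x^*$. Such a point exists for every $Z$ unless the Gaussian curvature of the feasible surface is identically zero.

Then there is a cubic polynomial $f$ for which $x^*$ is a local solution, $H(x^*)=I$, and the following holds. For each $\theta\in(0,1)$, the method with the rule $\theta_k=\theta$ is trapped by every sufficiently small level curve around $x^*$. Given $\chi\in(1-\theta,1)$, the starting pairs can be chosen so that all steps satisfy

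$$\phi_k(\alpha_k)\le\phi_k(0)+\tfrac12\alpha_k\phi_k'(0),\qquad |\phi_k'(\alpha_k)|\le\chi|\phi_k'(0)| .$$

**Proof:**

If $\omega$ vanishes on all tangent planes, then the columns of $Z$ are parallel vector fields on the surface, and its curvature is zero. This justifies the remark on existence.

Let $a\neq0$ be the tangent vector at $x^*$ such that $\omega(z)=a^Tz$ for tangent $z$. Define

$$f(x)=\tfrac12\|x-x^*\|^2\,(1+a^T(x-x^*)).$$

Then $\nabla f(x^*)=0$ and $H(x^*)=I$. Put $u(\psi)=Z(x^*)(\cos\psi,\sin\psi)^T$ and $A=a^Tu$. For small $r$, the level $f=r^2/2$ contains a regular level curve $x=x^*+ru(\psi)+O(r^2)$. On it,

$$\|x-x^*\|=r(1-\tfrac12rA+O(r^2)),\qquad \|\nabla f\|=\|x-x^*\|(1+\tfrac32rA+O(r^2)).$$

The component of $\nabla f$ normal to the surface is $O(r^2)$. Hence

$$\log N=\log r+rA+O(r^2).$$

Also $Z\tau=u'+O(r)$ and $h=1+O(r)$, so (2.2) gives $\gamma=1-rA'+O(r^2)$. Therefore

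$$J=-r^2\int_0^{2\pi}(A')^2d\psi+O(r^3)=-\pi\|a\|^2r^2+O(r^3).$$

For small $r$, (2.3) holds with $\delta=T=\theta$, and Theorem 2.4 applies. The two inequalities follow from (2.16) when $\eta$ is small. □

We finish by showing that the failure in (3.1) and (3.3) is due to the choice of update. The next lemma adapts the argument of Byrd and Nocedal [1991] to rule (S2); we claim no novelty for it.

It uses the following consequence of Theorem 2.1 of Byrd and Nocedal [1989]. Suppose that $B_k$ is generated by BFGS updates from a positive definite matrix, that $(s^k)^Ty^k/\|s^k\|^2$ is bounded below by a positive constant, and that $\|y^k\|^2/(s^k)^Ty^k$ is bounded above. Then there are positive constants $\beta_1,\beta_2$ such that, for infinitely many $k$,

(3.5) $\quad (s^k)^TB_ks^k\ge\beta_1\|s^k\|\,\|B_ks^k\|,\qquad \|B_ks^k\|\le\beta_2\|s^k\| .$

**Lemma 3.7**

Let $f$, $c$ and $Z$ be smooth on $R^n$, with $C$ of rank $t$. Suppose that $\{f+\rho_0\|c\|_1\le f_1\}$ is compact for some $\rho_0$ and $f_1$. Suppose also that $H$ is positive definite at the feasible points with $f\le f_1$, and that $x^*$ is the only such point with $g=0$.

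Then, for $\rho$ sufficiently large and $\Delta$ sufficiently small, the method with the BFGS update and rule (S2) converges to $x^*$ from every $x^0$ with $P(x^0)\le f_1$ and every positive definite $B_0$.

**Proof:**

As $\rho$ increases, the compact sets $\{P\le f_1\}$ decrease to their feasible part. On these sets, for $\|s\|\le1$,

$$\bar f=f+g^Ts+O(\|c\|+\|s\|^2),\qquad \bar c=O\big((\|c\|+\|s\|)(\|c\|+\|s\|^2)\big),$$

with constants independent of $\rho$. Hence, for $\rho$ large, $\Delta$ small and $\|s\|\le\Delta$,

$$P(\bar x)\le P(x)+g^Ts-\|c\|_1+\rho\|s\|^2 .$$

So the backtracking terminates, and when $g^k\ne0$,

$$\|s^k\|\ge\min\Big\{\|d^k\|,\ \frac\Delta2,\ \frac{3|(g^k)^Td^k|}{8\rho\|d^k\|}\Big\}.$$

Since $y=Hs+O(\|s\|^2)$, the hypotheses for (3.5) hold. At the indices satisfying (3.5), $-(g^k)^Ts^k$ is at least a constant multiple of $\|g^k\|^2$.

But $P(x^k)$ is nonincreasing and bounded below. Therefore $c^k\to0$ and $\liminf\|g^k\|=0$; the latter is trivial if infinitely many updates are skipped. Thus $x^*$ is a limit point, and $P(x^k)\to f(x^*)$. Every limit point is then feasible with objective value $f(x^*)$. The hypotheses make $x^*$ the unique global solution, so $x^k\to x^*$. □

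**Corollary 3.8**

Consider problem (3.1) with basis (3.2), or problem (3.3) with basis (3.4) and small $\kappa\ne0$. Use rule (S2) with $\rho$ sufficiently large and $\Delta$ sufficiently small. Then there is a nonempty open set of starting pairs from which the BFGS iterates converge to the solution, while the DFP iterates have no stationary limit point.

**Proof:**

Lemma 3.7 applies to (3.1) with $f_1>0$ small, and to (3.3) with $f_1=2$. In each case $\{P<f_1\}$ is a neighborhood of a curve to which Theorem 3.2 or Theorem 3.5 applies. □

## 4. Conclusions

The projected DFP and BFGS methods of Coleman and Conn share a local theory, but not a global one. For DFP there need be no neighborhood of the solution from which all positive definite starting matrices succeed. Exact line searches do not repair this, and there is a problem on which every choice of Wolfe steps fails. These failures occur for polynomial data, analytic bases and open sets of starts. Since the conditions (2.3) are strict, they also persist under small smooth perturbations of the problem and the basis.

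Nonconvergent examples with $n-t>2$ follow by adding free variables, adding half the sum of their squares to $f$, starting them at zero, and taking $B_0$ block diagonal. We have proved that the failing starts contain an open set only when $n-t=2$.

Two questions remain. Our starting matrices have large norm, and we have not found the smallest norm for which failure is possible at a given distance from $x^*$. Also, the analysis uses both the choice (1.2) of $y^k$ and the fact that the basis is a function of $x$. It does not decide the convergence of DFP variants which use $g^{k+1}-g^k$ in place of (1.2), or which align each basis with its predecessor as in Byrd and Schnabel [1986].

## REFERENCES

R.H. Byrd and J. Nocedal [1989], A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal., 26, 727-739.

R.H. Byrd and J. Nocedal [1991], An analysis of reduced Hessian methods for constrained optimization, Mathematical Programming, 49, 285-323.

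R.H. Byrd, J. Nocedal and Y. Yuan [1987], Global convergence of a class of quasi-Newton methods on convex problems, SIAM J. Numer. Anal., 24, 1171-1190.

R.H. Byrd and R.B. Schnabel [1986], Continuity of the null space basis and constrained optimization, Mathematical Programming, 35, 32-41.

T.F. Coleman and A.R. Conn [1982], On the local convergence of a quasi-Newton method for the nonlinear programming problem, TR 82-509, Computer Science Department, Cornell University. Published in SIAM J. Numer. Anal., 21 (1984), 755-769.

T.F. Coleman and D.C. Sorensen [1984], A note on the computation of an orthonormal basis for the null space of a matrix, Mathematical Programming, 29, 234-242.

Y.-H. Dai [2013], A perfect example for the BFGS method, Mathematical Programming, 138, 501-530.

L.C.W. Dixon [1972], Quasi-Newton algorithms generate identical points, Mathematical Programming, 2, 383-387.

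W. Huang, K.A. Gallivan and P.-A. Absil [2015], A Broyden class of quasi-Newton methods for Riemannian optimization, SIAM J. Optimization, 25, 1660-1685.

B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang [2026], On the nonconvergence of the DFP method, arXiv:2608.21708.

W.F. Mascarenhas [2004], The BFGS method with exact line searches fails for non-convex objective functions, Mathematical Programming, 99, 49-61.

M.J.D. Powell [1971], On the convergence of the variable metric algorithm, J. Inst. Math. Appl., 7, 21-36.

M.J.D. Powell [1976], Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in: R.W. Cottle and C.E. Lemke, eds., *Nonlinear Programming*, SIAM-AMS Proceedings 9, 53-72.

M.J.D. Powell [1986], How bad are the BFGS and DFP methods when the objective function is quadratic?, Mathematical Programming, 34, 34-47.
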